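# Global Hard Limits in Autocatalytic Networks with Arbitrary Stoichiometry and Concave Enzyme Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies hard limits on the regulation of reaction networks that must spend their product, ATP, in order to make it. We allow arbitrary stoichiometry and let the controller throttle every enzyme below a concave capacity. Suppose that ATP cannot be produced without investment, and that the network can exceed the demand while making a surplus of every species. We prove that there is a critical steady state whose prices give one scalar inequality valid along all trajectories. This inequality bounds the ATP drop, the $\mathcal L_2$-gain and the output energy at any amplitude, with an explicit offset for extra metabolite stock. Its time constant is at least $1/[K((1+1/\alpha)^{1/\ell}-1)]$, where $\alpha$ is the least investment per net ATP, $\ell$ is the least number of pools between investment and return, and $K$ bounds the turnover rates. The uniform chain attains this value. At interior steady states with differentiable capacities, we find the least ATP drop exactly to first order in a demand step. Finally, for unbranched pathways with monotone kinetics, concave or not, the least drop after a sustainable step of any size lies between $\alpha$ and $\alpha+1$ times the increase of the total steady-state pool.

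## I. Introduction

A cell pays for the first steps of glycolysis with the ATP that the last steps return. When demand rises, it must therefore spend more ATP just when ATP is scarce. Chandra, Buzi and Doyle [2] showed, for a linearized two-state model, that this structure creates an unstable zero and a hard tradeoff between robustness and efficiency; see also [3]. The broader thesis is that such tradeoffs come from autocatalysis itself, whatever the network and whatever its regulation.

The closest result is that of Siami, Motee, Buzi, Bamieh, Khammash and Doyle [1]. For a chain of $n$ first-order steps with common rate $K$, investment $\alpha$, and no feedback on the last step, they bound the optimal $\mathcal L_2$-gain from below by

$$\mathbf\Gamma(\alpha,K,n)=\frac{1}{K\big[(1+1/\alpha)^{1/n}-1\big]}.\tag{1}$$

They also treat output energy, feedback on the last step, and nonlinear cycles with equal linearized rates. These results concern one cycle with one control input, and they come from expansions at an equilibrium. They do not say which large disturbances exhaust the ATP pool, or whether branching, cofactors and the regulation of further enzymes can remove the limit.

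Related work addresses other questions. Reference [4] estimates regions of attraction for given feedback laws, and [5] adds buffering to the linear theory. Reference [6] describes cell death as a loss of controllability, and [7] shows that autocatalytic networks are unstable for some kinetics. Reference [8] bounds balanced exponential growth rates by stoichiometry. For a uniform cycle that bound has the form of the denominator in (1), but it concerns growing networks without a controller or a demand.

Our goal is to establish the thesis for general networks and large disturbances. We begin with unbranched pathways with monotone kinetics, where the required ATP reserve is determined within the factor $1+1/\alpha$ (Theorem 1). The main result, Theorems 2 and 3, covers every autocatalytic network with concave capacities that can exceed its demand with a surplus of all species. It shows that (1), with $n$ replaced by a graph distance, is a global limit for all of them, up to an offset that measures extra stock. Theorem 4 gives the exact first-order ATP drop at interior steady states with differentiable capacities. It also shows that this drop vanishes when ATP has an unsaturated route that needs no investment.

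Several tools are borrowed. Theorem 1 uses monotonicity in reaction coordinates [9]. Prices and interest rates come from growth theory [10]–[13], and prices have been used for steady-state metabolism in [14]. The fixed-point existence proofs in [11], [12] take the discount rate as given. Here the output is given, and the rate must be found, shown to be positive, and bounded by the structure. The special role of real eigenvalues under one-sided constraints is known from [15], [16], and that of real zeros in undershoot from [17].

## II. Unbranched Autocatalytic Pathway Model

### A. Model

Let $x_1,\dots,x_n$ be the intermediates, $y$ the ATP level and $d(t)$ the demand. For $\alpha>0$, consider

$$\dot x_i=v_{i-1}-v_i,\qquad \dot y=(\alpha+1)v_n-\alpha v_0-d(t),\tag{2}$$

where $v_0=u\ge0$ and $v_i=w_i\,\phi_i(x_i,x_{i+1})$ with $0\le w_i\le1$. The rate $\phi_n$ depends on $x_n$ only. The controls $u,w_1,\dots,w_n$ are arbitrary measurable, locally bounded functions of time. Lower bounds therefore apply to every feedback law, including laws that know the future demand.

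**Assumption 1.** Each $\phi_i$ is locally Lipschitz, vanishes at the origin, is strictly increasing in $x_i$, and is nonincreasing in $x_{i+1}$. The equations $\phi_1=\dots=\phi_n=d_1$ have a nonnegative solution for a given $d_1>0$.

This admits saturating, cooperative, reversible and product-inhibited steps. For $0\le c\le d_1$, solving backward from $i=n$ gives a unique $x(c)\ge 0$ at which all rates equal $c$. Its components are continuous and strictly increasing in $c$. The total pool is $M(c)=\sum_i x_i(c)$.

### B. Performance Measure

Under a constant demand $d$, the *required reserve* at the state $x^0$ is

$$R(x^0,d)=\inf_{\text{controls}}\ \sup_{t\ge0}\ \big(y(0)-y(t)\big),\qquad x(0)=x^0.\tag{3}$$

A cell whose ATP exceeds the lethal threshold by less than $R$ cannot be saved by any regulation.

### C. Fundamental Limit on the Reserve

**Theorem 1.** Let Assumption 1 hold, let $0\le d_0<d_1$, and put $\Delta M=M(d_1)-M(d_0)$. Then

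$$\alpha\,\Delta M\ \le\ R\big(x(d_0),d_1\big)\ \le\ (\alpha+1)\,\Delta M.\tag{4}$$

More precisely, let $x(0)=x(d_0)$.

(i) Let $d(t)=d_1$ and $r=\alpha(M(c)-M(d_0))$ with $d_0\le c<d_1$. If $y\ge y(0)-r$ on $[0,T]$, then $T\le\alpha M(c)/(d_1-c)$.

(ii) Let $Q=y+(\alpha+1)\sum_i x_i$ and $h>0$. For every demand with $0\le d(t)\le d_1$, the feedback $u=d_0-h(Q-Q(0))$, $w_i=1$, is admissible and keeps

$$y(t)\ge y(0)-(\alpha+1)\Delta M-(d_1-d_0)/h .$$

*Proof.* (i) Fix $c'\in(c,d_1)$. Put $\tilde x=x-x(c')$ and $Y=y-y(0)+r\ge0$. For $k=0,\dots,n$, define

$$\eta_k=Y+\alpha\sum_i\tilde x_i+\sum_{i>k}\tilde x_i .$$

Direct computation gives

$$\dot\eta_k=v_k-d_1,\qquad \tilde x_k=\eta_{k-1}-\eta_k,\qquad Y=(\alpha+1)\eta_n-\alpha\eta_0 .$$

Let $H=\max_k\eta_k$. Since $\tilde x(0)\le0$, we have $H(0)=\eta_n(0)=\alpha(M(c)-M(c'))<0$.

While $H<0$, the condition $Y\ge0$ gives $\eta_0\le(1+1/\alpha)\eta_n<\eta_n$. Hence every maximizing index satisfies $k\ge1$. At such an index $\tilde x_k\le0$, and $\tilde x_{k+1}\ge0$ if $k<n$. Monotonicity gives $\phi_k\le c'$, and so $v_k\le c'$.

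Almost everywhere, $\dot H$ equals $\dot\eta_k$ at a maximizing index. Therefore $H$ remains negative and $H(T)\le-(d_1-c')T$. On the other hand, $H\ge\eta_n\ge-\alpha M(c')$. Letting $c'\downarrow c$ proves (i).

(ii) Since $\dot Q=u-d$, we have $\dot u=h(d-u)$. Thus $0\le u\le d_1$ and $Q\ge Q(0)-(d_1-d_0)/h$. The box $0\le x\le x(d_1)$ is invariant, because $v_{i-1}\le d_1\le v_i$ on its $i$th upper face and $v_i\le0\le v_{i-1}$ on its $i$th lower face. The total pool therefore rises by at most $\Delta M$, which proves (ii).

Letting $c\uparrow d_1$ in (i) and $h\to\infty$ in (ii) gives (4). ∎

Neither constant in (4) can be improved. For $n=1$, apply a large constant $u$ until $x_1=x_1(d_1)$, and then take $u=d_1$. The quantity $y+\alpha x_1$ changes by $O(1/u)$, so $R=\alpha\Delta M$. Example 1 treats the upper constant.

Up to the factor $1+1/\alpha$, the length and kinetics of a pathway thus matter only through steady-state pool sizes. A linear feedback that does not know the kinetics approaches optimality within this factor.

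## III. General Autocatalytic Networks

### A. Network Model

Consider $n$ species other than ATP and $m$ one-way reactions. Reaction $j$ changes the species by the column $S_j$ of $S\in\mathbb R^{n\times m}$, and changes ATP by $a_j$. Write $S=S^+-S^-$ for the positive and negative parts. Vector inequalities are componentwise. With nominal demand $d>0$ and disturbance $\delta$, the dynamics are

$$\dot x\le Sv,\qquad \dot y=a^{\mathrm T}v-d-\delta,\qquad (x,v)\in\Omega,\tag{5}$$

$$\Omega=\{(x,v):\ 0\le x\le\bar x,\ \ 0\le v\le\phi(x)\}.$$

Here $\bar x>0$ bounds the concentrations and $\phi_j$ is the capacity of reaction $j$. Trajectories are absolutely continuous. The controller chooses every flux and may excrete any species, which accounts for the inequality in (5). The reserve $R$ is again defined by (3). A *steady state* is a pair $(x,v)\in\Omega$ with $Sv\ge0$ and $a^{\mathrm T}v=d$.

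**Assumption 2.** Each reaction $j$ *needs* a possibly empty set $D_j$ of species, which includes all $i$ with $S_{ij}<0$. Its capacity depends only on these species. It is nonnegative, continuous, concave and nondecreasing, with $\phi_j(\bar x)>0$. For some positive constants $L$ and $K$,

$$\phi_j(x)\le Lx_i\quad(i\in D_j),\qquad S^-\phi(x)\le Kx .$$

First-order and Michaelis–Menten rates qualify, as do multisubstrate rates $V/(1+\sum_i k_i/x_i)$ and minima of these. Any rate law lying below the capacities is an admissible control. Our lower bounds therefore also cover allosteric, cooperative and ATP-dependent kinetics, with constants computed from the capacities. Statements of achievability assume that the full capacities are available.

**Assumption 3.** There is $(\hat x,\hat v)\in\Omega$ with $S\hat v>0$ and $a^{\mathrm T}\hat v>d$.

In particular, every cofactor must have some source, however slow.

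Fix a set $\mathcal I$ of reactions with $a_j<0$, for instance all of them. Define

$$I(v)=\sum_{j\in\mathcal I}|a_j|v_j,\qquad \alpha=\min\{I(v):\ v\ge0,\ Sv\ge0,\ a^{\mathrm T}v=1\}.$$

We call the network *autocatalytic* if $\alpha>0$.

Let $\operatorname{dist}(i)$ be the least $k$ for which there are species $i=i_1,\dots,i_k$ and reactions $j_1,\dots,j_k$ such that $j_s$ needs $i_s$, $j_s$ produces $i_{s+1}$ for $s<k$, and $a_{j_k}>0$. It is infinite if there is no such $k$. Let $\ell\ge1$ be the least distance of a species produced by a reaction in $\mathcal I$. Neither $\alpha$ nor $\ell$ depends on kinetic parameters. For the irreversible chain, they equal the $\alpha$ and $n$ of (2).

### B. Critical Steady States

A steady state $(x^*,v^*)$ is *critical*, with prices $p\ge0$ and rate $\lambda>0$, if

$$a^{\mathrm T}v+p^{\mathrm T}Sv-d\ \le\ \lambda\,p^{\mathrm T}(x-x^*)\qquad\text{for all }(x,v)\in\Omega.\tag{6}$$

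One may read $p_i$ as the value of species $i$ in units of ATP. Then (6) says that stock in excess of $x^*$ earns interest at rate at most $\lambda$, and that a shortfall costs at least this rate, whatever the enzymes do.

**Theorem 2.** Under Assumptions 2 and 3, every autocatalytic network has a critical steady state with

$$\frac1\lambda\ \ge\ \mathbf\Gamma(\alpha,K,\ell),\qquad p^{\mathrm T}x^*\ge\frac{\alpha\ell d}{K}.\tag{7}$$

*Proof.* **Step 1: a fixed point with capped prices.** Put $\Lambda=2K/\alpha$ and

$$\Pi(x,v)=a^{\mathrm T}v+p^{\mathrm T}Sv-\lambda p^{\mathrm T}x .$$

The set $\Omega$ is compact and convex. For each $P>0$, Kakutani's theorem gives $(x,v,p,\lambda)$ such that

- $(x,v)$ maximizes $\Pi$ over $\Omega$;
- $p$ minimizes $p^{\mathrm T}Sv$ over $[0,P]^n$;
- $\lambda$ maximizes $\lambda(a^{\mathrm T}v-d)$ over $[0,\Lambda]$.

The second condition gives $p_i(Sv)_i\le0$ for all $i$, and $(Sv)_i\ge0$ whenever $p_i<P$. Since $(0,0)\in\Omega$,

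$$0\le\max_\Omega\Pi\le C_0:=\max_\Omega a^{\mathrm T}v .\tag{8}$$

We will twice use a deletion argument. Let $X$ be a set of species, and let $J$ contain all reactions that need a species in $X$. Setting $x_X=0$ and $v_J=0$ gives another point of $\Omega$. By optimality,

$$\lambda\sum_{i\in X}p_ix_i\ \le\ \sum_{j\in J}(a_j+p^{\mathrm T}S_j)v_j .\tag{9}$$

**Step 2: for some $P$, no species is in deficit.** Choose a sequence $P\to\infty$ along which $\lambda$ converges and each $p_i$ is either bounded or tends to infinity. Let $U$ be the set of species of the second kind. For large $P$ and $i\notin U$, we have $p_i<P$ and hence $(Sv)_i\ge0$.

Suppose $U\ne\emptyset$. By (8), $p^{\mathrm T}(S\hat v-\lambda\hat x)\le C_0$. Since $S\hat v>0$, the limit of $\lambda$ is positive.

Let $J$ be the set of reactions that need a species in $U$. A reaction $j\notin J$ consumes no species in $U$. It produces none either. Indeed, run only reaction $j$, at capacity, with the species in $D_j$ at their upper bounds and all others absent. Then (8) gives

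$$\phi_j(\bar x)(a_j+p^{\mathrm T}S_j)\le C_0+\Lambda\sum_{i\in D_j}p_i\bar x_i .$$

The right side and the negative terms on the left are bounded, so $S_{ij}=0$ for $i\in U$.

Now apply (9) with $X=U$. The terms on its right side that contain unbounded prices sum to $\sum_{i\in U}p_i(Sv)_i\le0$. The other coefficients are bounded, and $v_j\le L\sum_{i\in U}x_i$ for $j\in J$. Thus, with $C_1$ independent of $P$,

$$\sum_{i\in U}(\lambda p_i-C_1)x_i\le0 .$$

For large $P$ this forces $x_U=0$. Then $v_J=0$ and $(Sv)_U=0$.

In either case, we can fix $P$ so that $Sv\ge0$ and $p_i(Sv)_i=0$ for every $i$.

**Step 3: the rate is positive.** If $\lambda=0$, the third fixed-point condition gives $a^{\mathrm T}v\le d$. But then $a^{\mathrm T}v=\Pi(x,v)\ge\Pi(\hat x,\hat v)>d$, a contradiction. Hence $\lambda>0$ and $a^{\mathrm T}v\ge d$. In particular, $I:=I(v)\ge\alpha\,a^{\mathrm T}v>0$.

**Step 4: the structure bounds the rate.** Define

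$$X_k=\{i:\operatorname{dist}(i)\ge k\},\qquad \theta_k=\sum_{i\in X_k}p_ix_i,$$

and note that

$$c_i:=p_i(S^+v)_i=p_i(S^-v)_i\le Kp_ix_i .$$

For $2\le k\le\ell+1$, let $J_k$ consist of $\mathcal I$ and all reactions that need a species in $X_k$. By the definitions of distance and of $\ell$, every reaction in $J_k$ has $a_j\le0$ and produces only species in $X_{k-1}$. Moreover, $J_k$ contains every reaction that consumes a species in $X_k$. Therefore (9) gives

$$\lambda\theta_k\le-I+\sum_{i\in X_{k-1}}c_i-\sum_{i\in X_k}c_i\le-I+K(\theta_{k-1}-\theta_k).$$

Equivalently,

$$I+\lambda\theta_{k-1}\ge(1+\lambda/K)(I+\lambda\theta_k).\tag{10}$$

Now $\theta_{\ell+1}\ge0$, and $\lambda\theta_1=\lambda p^{\mathrm T}x\le a^{\mathrm T}v$ by (8). Iterating (10), we obtain

$$(1+\lambda/K)^\ell\,I\ \le\ I+\lambda p^{\mathrm T}x\ \le\ (1+1/\alpha)\,I.\tag{11}$$

If $\ell$ were infinite, this would hold with every finite exponent, which is impossible.

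By (11), $\lambda\le K/\alpha<\Lambda$. Thus $\lambda$ is interior, and $a^{\mathrm T}v=d$. So $(x^*,v^*)=(x,v)$ is a steady state, and its optimality for $\Pi$ is exactly (6). The outer inequality in (11) gives the first bound in (7). The left one, with Bernoulli's inequality, gives $p^{\mathrm T}x^*\ge\ell I/K\ge\alpha\ell d/K$. ∎

If the species at distance $k$ have turnover at most $K_k$, the same proof gives $\prod_{k=1}^\ell(1+\lambda/K_k)\le1+1/\alpha$. One slow layer therefore limits the whole network.

### C. Fundamental Limits on the Performance Measures

Let $y^*$ be the ATP set point, and write $\bar y=y-y^*$.

**Theorem 3.** Let $x^*$ be critical with prices $p$ and rate $\lambda$. Consider any trajectory of (5), and put $V_0=\bar y(0)+p^{\mathrm T}(x(0)-x^*)$.

(i) *ATP drop.* Let $\delta\ge0$ be constant and let $\epsilon:=\delta/\lambda-V_0-r>0$. If $\bar y\ge-r$ on $[0,T]$, then

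$$T\le\frac1\lambda\ln\frac{p^{\mathrm T}x^*+\delta/\lambda}{\epsilon}.$$

(ii) *$\mathcal L_2$-gain.* For $\delta(t)=\delta_0e^{-\lambda t}$ with any $\delta_0\ge0$,

$$\lambda\|\bar y\|_2\ \ge\ \|\delta\|_2-\sqrt{2\lambda}\,V_0 .$$

(iii) *Output energy.* If $\delta=0$ and $V_0\le0$, then $\|\bar y\|_2^2\ge2V_0^2/\lambda$.

*Proof.* Let $V=\bar y+p^{\mathrm T}(x-x^*)$. Since $p\ge0$, (5) and (6) give

$$\dot V\le\lambda V-\lambda\bar y-\delta .\tag{12}$$

In case (i), $W=V+r-\delta/\lambda$ satisfies $\dot W\le\lambda W$ and $W(0)=-\epsilon$. Also $W\ge-p^{\mathrm T}x^*-\delta/\lambda$. This bounds $T$.

For (ii), we may assume $\bar y\in\mathcal L_2$. Multiply (12) by $e^{-\lambda t}$ and integrate up to times tending to infinity along which $\bar y\to0$. This yields

$$\int_0^\infty e^{-\lambda t}(\lambda\bar y+\delta)\,dt\le V_0 .$$

The Cauchy–Schwarz inequality gives (ii), and $\delta_0=0$ gives (iii). ∎

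For the critical state of Theorem 2, every controller thus has $\mathcal L_2$-gain at least $\mathbf\Gamma(\alpha,K,\ell)$. From every initial state $x^0$, and for every $\delta\ge0$,

$$R(x^0,d+\delta)\ +\ p^{\mathrm T}(x^0-x^*)\ \ge\ \mathbf\Gamma(\alpha,K,\ell)\,\delta .\tag{13}$$

By (6), the second term is nonnegative at every steady state. It measures the overhead of holding extra metabolites. Inequality (13) is therefore a global tradeoff between robustness and efficiency: a surge must be paid for by a drop in ATP or by stock held in advance.

## IV. Exact Hard Limit for Small Disturbances

We now ask whether prices account for the whole limit. Let $(x^0,v^0)$ be any steady state with $0<x^0<\bar x$ at which $\phi$ is differentiable. Let $\mathcal B$ be the set of reactions at capacity and $\mathcal O$ the set of reactions with zero flux. These sets are disjoint, since concavity and monotonicity give $\phi(x^0)>0$. Let $\Phi\ge0$ be the $m\times n$ matrix with rows $\nabla\phi_j(x^0)^{\mathrm T}$ for $j\in\mathcal B$ and zero rows otherwise.

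For $p\in\mathbb R^n$ and $\pi\in\mathbb R$, write $\mu=S^{\mathrm T}p+a\pi$. Let $\mathcal C$ be the closed cone of pairs $(p,\pi)\ge0$ such that

$$p^{\mathrm T}Sv^0=0,\qquad \mu_j\ge0\text{ on }\mathcal B,\qquad \mu_j\le0\text{ on }\mathcal O,\qquad \mu_j=0\text{ otherwise}.$$

A *price path* is an absolutely continuous $p(t)$ and a nonincreasing $\pi(t)\in[0,1]$ such that $(p,\pi)\in\mathcal C$ and $\dot p=-\Phi^{\mathrm T}\mu$ for almost all $t\ge0$.

**Theorem 4.** Let Assumptions 2 and 3 hold, and let $(x^0,v^0)$ be as above.

(i) The following limit exists, is finite, and is given by

$$\gamma_R:=\lim_{\delta\downarrow0}\frac{R(x^0,d+\delta)}{\delta}=\sup_{\text{price paths}}\int_0^\infty\pi(t)\,dt .\tag{14}$$

(ii) Suppose that some reaction $j\notin\mathcal B\cup\mathcal O$ has $a_j\ne0$. Put $b=-S_j/a_j$ and $A=(S+ba^{\mathrm T})\Phi$, the matrix of the linearized zero dynamics with input $v_j$. Then $\gamma_R>0$ if and only if the steady state is critical. In that case it is critical with a rate $\lambda$ that is an eigenvalue of $A$ and satisfies

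$$1/\lambda\le\gamma_R\le2n/\lambda .$$

If this $\lambda$ is algebraically simple and all other eigenvalues have smaller real part, then $\gamma_R=1/\lambda$.

(iii) Call $j$ *saturated* if $j\in\mathcal B$ and $\nabla\phi_j(x^0)=0$. Suppose there is a sequence of unsaturated reactions, none consuming ATP, in which each needs only species produced by earlier ones and the last yields ATP. Then $\gamma_R=0$.

*Proof.* **Preliminaries.** For $(p,\pi)\in\mathcal C$ we have $\mu^{\mathrm T}v^0=\pi d$. The sign conditions and concavity give

$$\mu^{\mathrm T}v-\pi d\le\mu^{\mathrm T}\Phi(x-x^0)\qquad\text{on }\Omega.\tag{15}$$

If $\pi=0$, then $\mu^{\mathrm T}v^0=0$ forces $\mu_j=0$ on $\mathcal B$, and (15) at $(\hat x,\hat v)$ gives $p=0$. Since $\mathcal C$ is a closed cone, $|p|\le C\pi$ on $\mathcal C$ for some constant $C$.

Put $\kappa=a^{\mathrm T}\hat v-d$ and $\hat\xi=(\hat x-x^0)/\kappa$. Along a price path, (15) at $(\hat x,\hat v)$ gives $\pi\le-\dot p^{\mathrm T}\hat\xi$. Hence

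$$\int_t^T\pi\ \le\ \big(p(t)-p(T)\big)^{\mathrm T}\hat\xi\ \le\ 2C|\hat\xi| .\tag{16}$$

The supremum in (14), which we call $\gamma$, is therefore finite. Since $\pi$ is nonincreasing, we also obtain $|p(t)|\le2C^2|\hat\xi|/t$. These estimates hold equally for price paths defined only on $[0,T]$.

**Lower bound in (i).** Suppose a trajectory from $x^0$ keeps $Y=y-y(0)+r\ge0$. Given a price path, put $W=p^{\mathrm T}(x-x^0)+\pi Y$. Since $\pi$ is nonincreasing, (5) and (15) give

$$W(T)\le r-\delta\int_0^T\pi .$$

But $W(T)\ge p(T)^{\mathrm T}(x(T)-x^0)\to0$. Hence $r\ge\gamma\delta$.

**Upper bound in (i).** Fix $r>\gamma$. Consider the tangent system

$$\dot\xi=S(\Phi\xi+\omega)-\sigma,\qquad \dot\eta=a^{\mathrm T}(\Phi\xi+\omega)-1,\qquad \xi(0)=0,\ \eta(0)=0 .$$

Its bounded measurable controls satisfy $\omega_j\le0$ on $\mathcal B$, $\omega_j\ge0$ on $\mathcal O$, and $\sigma_i\ge0$ wherever $(Sv^0)_i=0$. We claim that, for some $T$, some control gives

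$$\eta>-r\ \text{ on }[0,T],\qquad \xi(T)>\hat\xi .\tag{17}$$

Suppose not. For each $T$, separate the convex set of attainable pairs $(\eta,\xi(T))$ from the open convex set (17) in $C[0,T]\times\mathbb R^n$. This gives a measure $\nu\ge0$ and a vector $q\ge0$, not both zero, such that every control satisfies

$$\int\eta\,d\nu+q^{\mathrm T}\xi(T)\le-r\,\nu([0,T])+q^{\mathrm T}\hat\xi .$$

Put $\pi(t)=\nu([t,T])$, and solve $\dot p=-\Phi^{\mathrm T}\mu$ backward from $p(T)=q$. Integration by parts turns the left side into

$$\int_0^T(\mu^{\mathrm T}\omega-p^{\mathrm T}\sigma-\pi)\,dt .$$

This is bounded above on the cone of controls, so $(p,\pi)\in\mathcal C$ almost everywhere. If $\nu=0$, then $p=0$ and $q=0$. We may therefore normalize $\pi(0)=1$.

Taking zero controls and using (16), we find for $0<t\le T$ that

$$r\le\int_0^T\pi+p(T)^{\mathrm T}\hat\xi\le\int_0^t\pi+p(t)^{\mathrm T}\hat\xi\le\int_0^t\pi+\frac{2C^2|\hat\xi|^2}{t}.$$

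Let $T\to\infty$. By Helly's selection theorem, along a subsequence $\pi$ converges pointwise and $p(0)$ converges. Then $p$ converges locally uniformly. The limit is a price path with $\int_0^\infty\pi\ge r>\gamma$. This contradiction proves the claim.

Take a control that gives (17). In the nonlinear system, use $v_j=\phi_j(x)+\delta\omega_j$ on $\mathcal B$ and $v_j=v_j^0+\delta\omega_j$ otherwise, and excrete at the rate $Sv^0+\delta\sigma$. The concave function $\phi$ is Lipschitz near $x^0$ and differentiable at $x^0$. Gronwall's inequality therefore gives, uniformly on $[0,T]$,

$$x=x^0+\delta\xi+o(\delta),\qquad y=y(0)+\delta\eta+o(\delta).$$

For small $\delta$, these controls are admissible and $x(T)\ge x^0+\delta\hat\xi$. By concavity and monotonicity, the flux $v^0+(\delta/\kappa)(\hat v-v^0)$ is admissible at $x(T)$. It meets the demand $d+\delta$ and depletes no species, so the state can be held from then on. Thus $R\le r\delta+o(\delta)$, which proves (i).

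**Proof of (ii).** A critical steady state with rate $\lambda$ has $\gamma_R\ge1/\lambda$ by Theorem 3. Conversely, suppose $\gamma_R>0$. Along a price path $\mu_j=0$, so $\pi=b^{\mathrm T}p$ almost everywhere and $\dot p=-A^{\mathrm T}p$.

Let $\mathcal K$ be the set of initial values $p(0)$ for which the solution of this equation has $(p,b^{\mathrm T}p)\in\mathcal C$ and $b^{\mathrm T}p$ nonincreasing for all $t\ge0$. It is a nonzero, closed, pointed convex cone, invariant under $e^{-A^{\mathrm T}t}$. All these solutions tend to zero. Hence the eigenvalues $z_1,\dots,z_N$ of $A^{\mathrm T}$ on the span of $\mathcal K$ satisfy $\lambda:=\min_k\operatorname{Re}z_k>0$.

We use the following Perron–Frobenius theorem [18]: if $e^{Bt}$ preserves a closed, pointed, solid convex cone for all $t\ge0$, then the largest real part of an eigenvalue of $B$ is itself an eigenvalue, with an eigenvector in the cone. It gives $p\in\mathcal K\setminus\{0\}$ with $A^{\mathrm T}p=\lambda p$. Since $|p|\le Cb^{\mathrm T}p$, we may scale it so that $b^{\mathrm T}p=1$. Then $\Phi^{\mathrm T}\mu=\lambda p$, and (15) becomes (6). So the steady state is critical. Under the additional spectral hypothesis, $N=1$ and (14) gives $\gamma_R=1/\lambda$.

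For the general upper bound, take a price path with $\pi=b^{\mathrm T}p$ and $\pi(0)=1$. Then $-\dot\pi$ is a probability density. Its Laplace transform $f$ is strictly proper with denominator $\prod_k(s+z_k)$, and $f'(0)=-\int_0^\infty\pi$. The function

$$F(s)=f(-s)\prod_{k=1}^N\frac{z_k-s}{z_k+s}$$

is analytic in the closed right half-plane and vanishes at infinity. Since the $z_k$ are closed under conjugation, $|F|\le1$ on the imaginary axis, and hence in the half-plane. As $F(0)=1$, we have $F'(0)\le0$. This reads

$$\int_0^\infty\pi\le2\sum_k\frac1{z_k}\le\frac{2n}{\lambda},$$

a case of Bernstein's inequality for rational functions [19].

**Proof of (iii).** Take a price path and a reaction $j$ in the sequence. Assume inductively that $p_i\equiv0$ for all $i\in D_j$. If $j\notin\mathcal B$, then $\mu_j\le0$. If $j\in\mathcal B$, choose $i\in D_j$ with $\Phi_{ji}>0$. Then $0=-\dot p_i\ge\Phi_{ji}\mu_j$, so again $\mu_j\le0$.

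But $\mu_j=p^{\mathrm T}S_j^++a_j\pi$ is a sum of nonnegative terms. All products of $j$ therefore have price zero, which continues the induction. The last reaction gives $\pi=0$ almost everywhere, and (14) gives $\gamma_R=0$. ∎

Part (ii) covers the usual situation in which the regulated investment step has spare capacity. There, (6) is the only obstruction to rejecting a small step with an ATP drop of order $o(\delta)$. Part (iii) shows that the first-order limit disappears when ATP can be made from external substrates without investment or saturation.

## V. Examples

**Example 1 (sharpness).** Consider (2) with irreversible, concave, differentiable rates $\phi_i(x_i)$. Put $x^*=x(d)$ and $K_i=\phi_i'(x_i^*)>0$. Define $\lambda>0$ and $p$ by

$$\prod_{i=1}^n(1+\lambda/K_i)=1+\frac1\alpha,\qquad p_i=\alpha\prod_{k<i}(1+\lambda/K_k).$$

In $a^{\mathrm T}v+p^{\mathrm T}Sv$, the coefficient of $u$ is zero. The coefficient of $v_i$ is $\lambda p_i/K_i$, and these coefficients sum to one. The tangent bounds $v_i\le d+K_i(x_i-x_i^*)$ give (6) for all $x\ge0$ and $u\ge0$. Thus Theorem 3 holds here without upper bounds on $x$ or $u$.

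First take $\phi_i=Kx_i$, with $\bar x_i>d/K$ and a capacity for $u$ larger than $d$. The eigenvalues of $A$ solve $(1+z/K)^n=1+1/\alpha$, and the only positive one is simple and strictly dominant. Theorem 4 gives $\gamma_R=\mathbf\Gamma(\alpha,K,n)$ at $x^*$. Every other steady state has $x\ge x^*$, and can use the same fluxes while excreting any overflow. Hence the bound on $1/\lambda$ in (7) is the best possible.

Next take $n=2$, $d=d_1$, $\phi_2=x_2$ and $\phi_1=(d_1+\epsilon)x_1/(\epsilon^{3/2}+x_1)$. As $\epsilon\to0$, both $x_1(d_1)=d_1\sqrt\epsilon$ and $K_1=\sqrt\epsilon/(d_1+\epsilon)$ tend to zero. So $\lambda\to0$, $\Delta M\to d_1-d_0$, and $p_2=(\alpha+1)/(1+\lambda)\to\alpha+1$. Theorem 3 gives $R(x(d_0),d_1)\ge p_2(d_1-d_0)$. The upper constant in (4) is therefore sharp.

**Example 2 (feedback on pyruvate kinase).** In the model of [1], the last flux is $2Kx_n/(1+y^{2g})$, and the nominal state is $x_i=1/K$, $y=1$, $d=1$. The $\mathcal L_2$-gain bound in [1] tends to zero as $g\to\infty$.

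For every $g$, however, this flux is at most $2Kx_n$. Apply Example 1 with rates $K,\dots,K,2K$. Then

$$V_0=\frac{p_n}{2K}\le\frac{\alpha+1}{2K},\qquad \frac1\lambda\ge\alpha\sum_i\frac1{K_i}=\frac{\alpha(2n-1)}{2K}.$$

By Theorem 3(i) with $r=1$, any step

$$\delta>\frac{2K+\alpha+1}{\alpha(2n-1)}$$

exhausts ATP in finite time, for every $g$ and every controller. Strong feedback removes the local bound, but the largest survivable step is still $O(1/n)$.

**Example 3 (unlumped glycolysis).** Take the ten reactions of glycolysis and the reverses of its seven reversible steps. Add lactate dehydrogenase and an external supply of NAD$^+$, and let each reaction need exactly the internal species it consumes. This network has a branch, a cofactor cycle and two-substrate reactions.

Let $\mathcal I$ consist of hexokinase and phosphofructokinase, with fluxes $u_1$ and $u_2$. The condition $Sv\ge0$ gives $u_2\le u_1$ and limits the net ATP return of the lower pathway to $4u_2$. The standard flux mode attains both bounds, so $\alpha=1$. The shortest route from investment to return passes through fructose bisphosphate, glyceraldehyde phosphate and bisphosphoglycerate, so $\ell=3$.

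For any capacities and demand satisfying Assumptions 2 and 3, the tradeoff (13) therefore holds with $\mathbf\Gamma=1/[K(2^{1/3}-1)]\approx3.85/K$, however all the enzymes are regulated.

## VI. Conclusion

Under concave capacities and the surplus condition, the need to invest ATP forces a global hard limit in a network of any stoichiometry. Its time constant is at least that of the uniform chain with the same investment, turnover bound and distance from investment to return. Extra metabolite stock offsets the limit by an explicit amount, and no regulation can do better than this offset allows. At interior steady states with differentiable capacities, price paths give the exact first-order ATP drop. For unbranched pathways with monotone kinetics, steady-state pool sizes determine the required reserve within a sharp factor.

The $\mathcal L_2$ results are lower bounds only. For general networks, achievability is proved for small steps of known size, with excretion allowed and the full capacities available.

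## References

[1] M. Siami, N. Motee, G. Buzi, B. Bamieh, M. Khammash, and J. C. Doyle, "Fundamental limits and tradeoffs in autocatalytic pathways," arXiv:1706.09810, 2017.

[2] F. A. Chandra, G. Buzi, and J. C. Doyle, "Glycolytic oscillations and limits on robust efficiency," *Science*, vol. 333, 2011.

[3] N. Motee, F. Chandra, B. Bamieh, M. Khammash, and J. C. Doyle, "Performance limitations in autocatalytic networks in biology," *Proc. IEEE Conf. Decision and Control*, 2010.

[4] G. Buzi, U. Topcu, and J. C. Doyle, "Analysis of autocatalytic networks in biology," *Automatica*, vol. 47, 2011.

[5] E. J. Hancock and J. Ang, "Frequency domain properties and fundamental limits of buffer-feedback regulation in biochemical systems," arXiv:1802.00112, 2018.

[6] Y. Himeoka, S. A. Horiguchi, and T. J. Kobayashi, "A theoretical basis for cell deaths," arXiv:2403.02169, 2024.

[7] N. Vassena and P. F. Stadler, "Unstable cores are the source of instability in chemical reaction networks," arXiv:2308.11486, 2023.

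[8] P. Gagrani, J. Wang, Y. De Decker, and D. Lacoste, "Topological bounds on the dynamical growth rate of chemical reaction networks," arXiv:2603.02627, 2026.

[9] D. Angeli, P. De Leenheer, and E. D. Sontag, "Graph-theoretic characterizations of monotonicity of chemical networks in reaction coordinates," *J. Math. Biol.*, vol. 61, 2010.

[10] J. von Neumann, "A model of general economic equilibrium," *Rev. Econ. Stud.*, vol. 13, 1945.

[11] T. Hansen and T. C. Koopmans, "On the definition and computation of a capital stock invariant under optimization," *J. Econ. Theory*, vol. 5, 1972.

[12] M. A. Khan and T. Mitra, "On the existence of a stationary optimal stock for a multi-sector economy: A primal approach," *J. Econ. Theory*, vol. 40, 1986.

[13] E. Burmeister and P. J. Hammond, "Maximin paths of heterogeneous capital accumulation and the instability of paradoxical steady states," *Econometrica*, vol. 45, 1977.

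[14] W. Liebermeister, "Enzyme economy and metabolic control," arXiv:1404.5252, 2014.

[15] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[16] J.-P. Aubin, H. Frankowska, and C. Olech, "Controllability of convex processes," *SIAM J. Control Optim.*, vol. 24, 1986.

[17] K. Lau, R. H. Middleton, and J. H. Braslavsky, "Undershoot and settling time tradeoffs for nonminimum phase systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[18] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[19] P. Borwein and T. Erdélyi, "Sharp extensions of Bernstein's inequality to rational spaces," *Mathematika*, vol. 43, 1996.
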